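# Capacity of deep binary networks under strong synaptic coarse-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Information in the brain crosses many synaptic stages, none of which is precisely wired. When the random part of each synapse dominates its tuned part, the accuracy of a single decoder saturates with population size. Two questions follow. How much can an entire network of such synapses transmit? Which connectivity transmits the most?

We study $L$ layers of $N$ binary threshold neurons. Each neuron has arbitrary structured weights of norm at most $N^{-1/2}$. Each synapse carries quenched Gaussian noise of variance $\kappa^2/N$, whose realization is unknown to both the design and the readout. The answers are governed by one number, $D=2/(\pi\kappa^2)$.

For $D<1$, the information carried by any network becomes negligible within $O(\ln N)$ layers. For $D>1$ and $2\ln N\le L\le e^{o(N)}$, the capacity is of order $\ln(N/\ln L)$, with a prefactor between $D/2-1$ and $D/2$. For $2\ln N\le L\le N^{o(1)}$, the largest number of analog features that can be transmitted with mean squared error $N^{-1+o(1)}$ is exactly $\lfloor D\rfloor$, and naïve population averages operating in parallel attain it. The same number $D$ limits recurrent networks with frozen, nonreciprocal noise, when the running time and the number of readout units are bounded by suitable sublinear powers of $N$.

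## I. Introduction

What a neuronal population can tell the rest of the brain depends on the synapses through which it is read, and these synapses fluctuate widely [1,2]. Hendler, Segev and Shamir [3] modeled this by adding quenched noise to the weights of a linear decoder. In their strong coarse-tuning regime, the structured part of a weight is of order $1/N$ and the random part is of order $1/\sqrt N$. They found that the signal-to-noise ratio of the optimal decoder then saturates. They argued that further processing cannot help, since the last readout is coarse-tuned too. They also proposed that robust readout is confined to a low-dimensional invariant manifold aligned with the naïve decoder.

That analysis covered particular architectures ending in one decision unit. A layer, however, contains $N$ decoders with independent errors, and their structured weights can all differ. The limits of one unit therefore do not determine the limits of the network.

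Related questions have a long history. Synaptic noise and random connectivity have been analyzed for Hebbian, layered and low-rank structures [4–6], with the form of the structure fixed in advance. The theory of noisy circuits [7,8] gives thresholds for preserving a bit with gates of bounded fan-in. In particular, Makur, Mossel and Polyanskiy [9] found the threshold for majority gates on random layered graphs. For dense binary networks with arbitrary weights, Zhou et al. [10] bounded the contraction of information, but the loss that their bound guarantees per layer is exponentially small in the width. To our knowledge, the amount of information that survives coarse-tuning under the best connectivity has not been determined.

Here we optimize over all structured weights, thresholds, input codes and readouts. We first define the model and evaluate networks of naïve decoders. We then obtain a sharp noise threshold, a capacity law, and the exact number of analog features that a deep network can carry. Finally we treat recurrent networks, which reuse the same noisy synapses at every step. All proofs are in the appendices.

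## II. Model of a coarse-tuned network

**Table I.** Main symbols. Logarithms are natural, and information is measured in nats.

| Symbol | Meaning |
|---|---|
| $\mathcal C(N,L)$ | Capacity of the best feedforward network |
| $D$ | Squared maximal gain, $2/(\pi\kappa^2)$ |
| $d$ | Number of analog features |
| $\kappa$ | Magnitude of coarse-tuning |
| $L$ | Number of layers |
| $M$ | Number of decision units |
| $N$ | Number of neurons per layer |
| $\phi$ | Mean response to a structured field |
| $T$ | Number of recurrent steps |

The state of layer $\ell$ is $s^\ell\in\{\pm1\}^N$. For $\ell=1,\dots,L$,

$$
s_i^\ell=\operatorname{sign}\Big(\sum_j (w_{ij}^\ell+\xi_{ij}^\ell)\,s_j^{\ell-1}-\theta_i^\ell\Big),\tag{1}
$$

where

$$
\sum_j (w_{ij}^\ell)^2\le \frac1N,\qquad \xi_{ij}^\ell\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\kappa^2/N).\tag{2}
$$

This is the strong coarse-tuning of Ref. [3], with the normalization of the structured weights relaxed to an inequality. The structured matrices $W^\ell=(w^\ell_{ij})$ and the thresholds $\theta^\ell$ are otherwise arbitrary, but they do not depend on $\xi$. The parameter $\kappa>0$ is fixed throughout.

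The input $s^0$ may have any distribution independent of $\xi$. For example, it may be the response of a processing layer to the correlated sensory population of Ref. [3].

Given $s^{\ell-1}$, the random fields $\sum_j\xi^\ell_{ij}s_j^{\ell-1}$ are independent $\mathcal N(0,\kappa^2)$ variables. Averaged over the disorder, the layers therefore form a Markov chain. A neuron whose structured field exceeds its threshold by $h$ has mean response

$$
\phi(h)=\operatorname{erf}\Big(\frac{h}{\sqrt2\,\kappa}\Big),\qquad D\equiv\max_h\phi'(h)^2=\frac{2}{\pi\kappa^2}.\tag{3}
$$

## III. The readout model

Structured fields lie in $[-1,1]$. A single unit thus discriminates two equally likely stimuli with error probability at least $[1-\phi(1)]/2$, whatever precedes it. This is the counterpart of the saturation found in Ref. [3].

To measure what the population carries, we allow the readout to be any function of the last layer. It may depend on the structured weights but not on $\xi$, so that it remains valid when the synapses are remodeled. The capacity is

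$$
\mathcal C(N,L)=\sup I(s^0;s^L),\tag{4}
$$

where $I$ is mutual information and the supremum is over structured weights, thresholds and input distributions. Probabilities and expectations include the disorder. By Fano's inequality, $\mathcal C$ limits the number of stimuli that a fixed readout can distinguish with small quenched mean error.

We also consider a stimulus $\vartheta$, uniform on $[0,1]^d$, that is encoded in $s^0$ in any way and estimated by $\hat\vartheta$ from the output. Here $d$ is fixed. We say that the $d$ features are transmitted at *fine-tuned accuracy* if

$$
\mathbb E\|\hat\vartheta-\vartheta\|^2\le N^{-1+o(1)}.\tag{5}
$$

This corresponds to the scaling $SNR^2\propto N$ of a precisely tuned decoder. Since the Gaussian distribution maximizes entropy at a given variance, every estimator satisfies

$$
I(\vartheta;\hat\vartheta)\ge\frac d2\ln\frac{d}{2\pi e\,\mathbb E\|\hat\vartheta-\vartheta\|^2}.\tag{6}
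$$

## IV. Performance of feedforward networks

### A. Naïve networks

Divide each layer into $d$ equal groups. In a naïve network, each neuron has zero threshold and assigns equal structured weights to the corresponding group of the preceding layer.

**Proposition 1.**

(a) If $D>1$, the naïve network with $w_{ij}^\ell=1/N$ transmits one bit through $L$ layers with error probability at most $Le^{-cN}$, where $c=c(\kappa)>0$.

(b) If $d\le D$, $L\to\infty$ and $L\le N^{o(1)}$, a naïve network with $d$ groups transmits $d$ features with mean squared error $O(L^4/N)$.

The proof is in Appendix B. Part (a) is the classical restoration of a bit by majority [7,9]. Part (b) uses the fact that each group can reach a gain of $\sqrt{D/d}$, and a gain of one preserves a small analog signal.

### B. The noise threshold

No choice of weights tolerates more noise than the naïve choice.

**Theorem 1.** If $D<1$, then for all $N$ and $L$,

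$$
\mathcal C(N,L)\le\frac1{\kappa^2}\left[4ND^{L-1}+\frac{1}{N(1-\sqrt D)^2}\right].\tag{7}
$$

The proof is in Appendix C. Together with Proposition 1(a), it places the transition at $\kappa_c=\sqrt{2/\pi}$.

### C. The capacity law

Our main result describes what survives below this noise level.

**Theorem 2.** Let $N\to\infty$ with $L\ge2\ln N$ and $\ln L=o(N)$. Then

$$
\mathcal C(N,L)\le\frac{D+o(1)}2\,\ln\frac N{\ln L}.\tag{8}
$$

If $D>1$, there is a constant $D_*=D_*(\kappa)>0$, with $D_*\ge\lceil D\rceil-2$, such that

$$
\mathcal C(N,L)\ge\frac{D_*-o(1)}2\,\ln\frac N{\ln L}.\tag{9}
$$

The rate in Eq. (9) is attained by a code and a fixed readout that, with probability at least $1-1/N$ over the synapses, recover every message correctly.

Thus the prefactor of $\ln(N/\ln L)$ is $1/(\pi\kappa^2)$ to within one. A deep network of width $N$ carries only $O(\ln N)$ nats. For $D>1$, however, it can preserve this order of information through $\exp(N^{0.99})$ layers.

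The upper bound is proved in Appendices D and E. The Jacobian of each layer's mean response has squared singular values that sum to at most $D$. Volumes of dimension greater than $D$ therefore contract, and the mean activity approaches a small set that does not depend on the disorder. Over $L$ layers, rare fluctuations also merge states that lie within a distance of order $\sqrt{\ln L/N}$.

The lower bound is proved in Appendix F. A population mean has room for about $\frac12\ln N$ nats, but noise accumulates in its finest digits. No single layer can round these digits, because its gain is bounded. We instead copy the value into a spare population and iterate a chaotic map that sends every codeword to zero. What remains is a magnified copy of the error, which is then subtracted from the stored value. Every synapse in this circuit is itself strongly coarse-tuned.

### D. The number of analog features

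**Theorem 3.** Let $N\to\infty$ with $2\ln N\le L\le N^{o(1)}$. Then $d$ features can be transmitted at fine-tuned accuracy if and only if

$$
d\le\Big\lfloor\frac{2}{\pi\kappa^2}\Big\rfloor.\tag{10}
$$

Naïve networks attain this bound.

*Proof.* Equations (5) and (6) require $(d/2-o(1))\ln N$ nats, so Eq. (8) gives $d\le D$. The converse is Proposition 1(b). ∎

In this range of depths we also obtain $\mathcal C\ge(\lfloor D\rfloor/2-o(1))\ln N$. When $D$ is an integer, this determines the capacity to leading order: $\mathcal C\sim(D/2)\ln N$.

## V. Recurrent networks

Consider one population with fixed connectivity,

$$
s^{t}=\operatorname{sign}\big((W+\Xi)s^{t-1}-\theta\big),\qquad t=1,\dots,T,\tag{11}
$$

where $W$ and $\Xi=(\xi_{ij})$ obey Eq. (2). If $\Xi$ were redrawn at each step, the upper bounds above would apply directly. Here it is drawn once, so the state becomes correlated with the noise.

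The final state is read by $M$ decision units with joint output $o\in\{\pm1\}^M$. These units also obey Eqs. (1) and (2), with their own independent synaptic noise.

**Theorem 4.** Fix $0<\beta\le1/2$, and let $T\le N^{1-\beta}$ and $M\le N^{\beta/3}$.

(a) If $M\to\infty$ and $T\ge2\ln M$, then, uniformly over structured weights, thresholds and input distributions,
$$
I(s^0;o)\le\frac{D+o(1)}2\ln M.
$$

(b) If $D<1$, then $I(s^0;o)\le CM(D^T+N^{-\beta/3})$, with $C=C(\kappa,\beta)$.

(c) If $M\to\infty$ and $2\ln M\le T\le M^{o(1)}$, some network allows $d$ features to be estimated from $o$ with mean squared error $M^{-1+o(1)}$ if and only if $d\le D$.

The proof is in Appendix G.

## VI. Discussion

These results separate two effects of strong coarse-tuning. A single decision unit has an error floor at every $\kappa$. A deep population code is destroyed when $\kappa>\sqrt{2/\pi}$, whereas below that value it can carry a bit with exponentially small error and can carry a growing number of stimuli reliably.

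They also give a quantitative form to the invariant-manifold proposal of Ref. [3]. For any connectivity, the mean activity of a deep layer lies near a set fixed by the structured weights and thresholds, whose covering numbers grow with exponent at most $D$. This set need not be one-dimensional. At $\kappa=1/4$, for example, ten features can be transmitted at fine-tuned accuracy, and eleven cannot. For both the noise threshold and the number of features, naïve averaging is optimal.

Several limitations remain. We have not closed the gap between the prefactors in Eqs. (8) and (9). The constructions set the structured weights precisely, as the model permits, and we do not propose a way to learn them. Theorem 4 restricts the running time and the size of the readout, and it does not cover the symmetric couplings of the Sherrington–Kirkpatrick network in Ref. [3]. Finally, all results concern $\pm1$ neurons and readouts that do not know the realization of the noise. Exceeding these bounds through plasticity would require adapting to that realization.

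## Appendix A: Basic estimates

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_N=\|x\|/\sqrt N$. Balls in $\mathbb R^N$ refer to $\|\cdot\|_N$. Constants may depend on $\kappa$ and on fixed auxiliary parameters, but not on $N$, $L$ or the weights. The notation $f^{\circ t}$ denotes the $t$-th iterate of $f$.

Equation (2) gives $|(W^\ell x)_i|\le\|x\|_N$ and $\|W^\ell\|_F\le1$. Define $F_\ell(x)=\phi(W^\ell x-\theta^\ell)$, with $\phi$ acting on each coordinate. This map takes values in the unit ball and is $\sqrt D$-Lipschitz. Since $\phi''$ is bounded, it also satisfies

$$
\|F_\ell'(x)\|_F^2\le D,\qquad \|F_\ell(x+v)-F_\ell(x)-F_\ell'(x)v\|_N\le C\|v\|_N^2.\tag{A1}
$$

Set $m^\ell=F_\ell(s^{\ell-1})$, $\eta^\ell=s^\ell-m^\ell$ and $R_\ell=\|W^{\ell+1}\eta^\ell\|$. Then

$$
\|m^{\ell+1}-F_{\ell+1}(m^\ell)\|_N\le R_\ell\sqrt{D/N}.\tag{A2}
$$

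In a feedforward network, given $s^{\ell-1}$, the coordinates of $\eta^\ell$ are independent, centered, and confined to intervals of length two. By Hoeffding's lemma, $v\cdot\eta^\ell$ is sub-Gaussian with variance proxy one for every unit vector $v$. Hence $\mathbb Ee^{(v\cdot\eta^\ell)^2/4}\le\sqrt2$. The singular value decomposition writes $R_\ell^2$ as a combination of such squares with nonnegative weights of total at most one. Jensen's inequality gives

$$
\mathbb Ee^{R_\ell^2/4}\le\sqrt2.\tag{A3}
$$

Let $P_h$ be the output distribution of a layer whose vector of structured fields is $h$. The output is a function of a $\mathcal N(h,\kappa^2\mathbf I)$ vector, so the Kullback–Leibler divergence obeys

$$
\mathrm{KL}(P_h\|P_{h'})\le\frac{\|h-h'\|^2}{2\kappa^2}.\tag{A4}
$$

We also use the standard bound $I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|X}\|P)$, valid for every fixed distribution $P$.

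## Appendix B: Naïve networks

For part (a) of Proposition 1, encode the bit as $s^0=\pm(1,\dots,1)$. Since $\phi'(0)>1$, there is $x_*\in(0,1)$ with $\phi(x_*)>x_*$. If one layer has mean at least $x_*$, Hoeffding's inequality shows that the next does too, except with probability $e^{-N(\phi(x_*)-x_*)^2/2}$. Symmetry and a union bound prove the claim.

For part (b), let each group have $N_d=\lfloor N/d\rfloor$ neurons. Use the weights $u/N_d$, where $u=\min\{D^{-1/2},\sqrt{N_d/N}\}$. These satisfy Eq. (2). Encode a feature $\vartheta_j$ in the mean of group $j$, which then evolves as

$$
x^0=\vartheta_j/L+e^0,\qquad x^\ell=f(x^{\ell-1})+e^\ell,\qquad f(x)=\phi(ux),
$$

with $\mathbb E(e^\ell)^2\le C/N$ for $0\le\ell\le L$.

Because $d\le D$, we have $1-O(1/N)\le f'(0)\le1$. Also $f'(0)e^{-x^2}\le f'(x)\le1$. Thus $f$ preserves $[0,1/L]$, and $(f^{\circ L})'\ge1/2$ on this interval for large $N$.

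To estimate $\vartheta_j$, project $x^L$ onto $f^{\circ L}([0,1/L])$, invert $f^{\circ L}$, and multiply by $L$. Since $f$ is 1-Lipschitz,

$$
|\hat\vartheta_j-\vartheta_j|\le2L\sum_{\ell=0}^L|e^\ell|.\tag{B1}
$$

The mean squared error is therefore $O(L^4/N)$. ∎

## Appendix C: Loss of information above the threshold

Start two copies of the Markov chain from arbitrary inputs $s^0$ and $\tilde s^0$. Couple them by giving corresponding neurons the same Gaussian random field. Put $\Delta^\ell=s^\ell-\tilde s^\ell$ and

$$
v_\ell=\max_i\mathbb E\,(W^\ell\Delta^{\ell-1})_i^2,\qquad v_1\le4.
$$

Given the earlier layers, the $\Delta_j^\ell$ are independent, with means $\mu_j=m_j^\ell-\tilde m_j^\ell$. Each equals either $0$ or $2\operatorname{sign}\mu_j$, so its conditional second moment is $2|\mu_j|$. Moreover $\mathbb E\mu_j^2\le Dv_\ell$. Separating the mean from the variance gives

$$
v_{\ell+1}\le\mathbb E\|\mu\|_N^2+\frac2N\max_j\mathbb E|\mu_j|\le\Big(\sqrt{Dv_\ell}+\frac1N\Big)^2.
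$$

For $D<1$, it follows that

$$
\sqrt{v_L}\le2D^{(L-1)/2}+\frac1{N(1-\sqrt D)}.
$$

By Eq. (A4) and joint convexity, the divergence between the two output distributions is at most $Nv_L/(2\kappa^2)$. This holds for every pair of inputs, so it also bounds the mutual information. Theorem 1 follows. ∎

## Appendix D: The set of reachable states

An *$\epsilon$-orbit* through given consecutive layers is a sequence of points in the unit ball with $\|x_\ell-F_\ell(x_{\ell-1})\|_N\le\epsilon$. The following lemma adapts the volume-contraction method for bounding attractor dimensions [11,12]. Its constants are independent of $N$, and it allows both errors and layer-dependent maps. A related tendency toward low rank is known for norm-bounded deep networks [13].

**Lemma 1.** For each $\delta>0$ there is $A=A(\kappa,\delta)$ with the following property. For any $\epsilon>0$ and any $t\ge A+3\max\{0,\ln(1/\epsilon)\}$, the endpoints of all $\epsilon$-orbits through $t$ given layers can be covered by at most $A(1+\epsilon^{-D-\delta})$ balls of radius $A\epsilon$.

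### Step 1: ellipsoids

Let $J$ have singular values $\sigma_i$, and let $\rho>0$. The image of the unit ball under $J$ can be covered by at most

$$
\prod_{\sigma_i>\rho}\frac{3\sigma_i}\rho\tag{D1}
$$

balls of radius $2\rho$. To see this, project onto the axes with $\sigma_i>\rho$, which moves each point by at most $\rho$. Take a maximal $\rho$-separated subset of the projected ellipsoid $E$. The balls of radius $\rho/2$ around its points have disjoint interiors and lie in $\frac32E$. Comparing volumes gives Eq. (D1).

### Step 2: products of Jacobians

Let $J=J_p\cdots J_1$ with $\|J_l\|_F^2\le D$. Horn's singular value inequality [14] and the arithmetic–geometric mean inequality give

$$
\sum_i\sigma_i(J)^{2/p}\le\sum_i\prod_{l=1}^p\sigma_i(J_l)^{2/p}\le D.
$$

Set $\rho=e^{-p/2}$ and $z_i=\sigma_i(J)^{2/p}$. The condition $\sigma_i(J)>\rho$ means $z_i>1/e$, which holds for at most $eD$ indices. For these indices,

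$$
\ln\frac{\sigma_i(J)}\rho=\frac p2(1+\ln z_i)\le\frac p2z_i.
$$

Since $e\ln3<3$, the product in Eq. (D1) is at most $e^{D(p/2+3)}$.

### Step 3: iteration

Let $G$ be the composition of $p$ consecutive maps $F_\ell$. By Eq. (A1), there is $C_p\ge1$ such that linearizing $G$ on a ball of radius $r$ incurs error at most $C_pr^2$. By the Lipschitz bound, we may also assume that an $\epsilon$-orbit starting at $x$ ends within $C_p\epsilon$ of $G(x)$. Suppose that

$$
2C_p\epsilon/\rho\le r\le r_0\equiv\rho/(2C_p).
$$

By Step 2, orbits that start in a ball of radius $r$ then end, $p$ layers later, in at most $e^{D(p/2+3)}$ balls of radius $3\rho r$.

Fix $p>2\ln 3$ so large that

$$
\frac{D(p/2+3)}{p/2-\ln3}\le D+\delta,\qquad\frac p{p/2-\ln3}\le3.
$$

If $\epsilon>r_0/2$, the unit ball is itself an admissible cover once $A$ is large. Otherwise, a single layer brings all orbits into a bounded number of balls of radius $r_0$. This follows from Step 1 applied to $W^\ell$: its singular values are at most one, and at most $r^{-2}$ of them exceed any given $r$.

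Now apply the $p$-layer step repeatedly until the radius falls below $2C_p\epsilon/\rho$. This takes at most $1+\ln(1/\epsilon)/(p/2-\ln3)$ repetitions. The choice of $p$ gives the stated numbers of balls and layers. For a longer orbit, apply the argument to its final part. ∎

## Appendix E: Upper bound on the capacity

### Step 1: from covers to information

**Lemma 2.** Fix $\delta>0$ and let $M$ be large. Let $M$ coarse-tuned units, with structured matrix $V$ and noise independent of everything upstream, read a pattern $s=m+\eta$ and produce the output $o$. Suppose that an upstream integer-valued variable $R\ge1$ has two properties:

- $m$ is the endpoint of an $(R/\sqrt M)$-orbit through a given sequence of at least $1.9\ln M$ layers;
- $\|V\eta\|\le R$.

Then
$$
I(s^0;o)\le\frac{D+\delta}2\ln M+C\,\mathbb ER^2.
$$

*Proof.* For each value of $R$, Lemma 1 provides a fixed list of at most $2AM^{(D+\delta)/2}$ centers. Let $c$ be the first center within $AR/\sqrt M$ of $m$, and put $\Gamma=(R,c)$. Comparison with the distribution $2^{-R}$ shows that the entropy of $R$ is at most $\mathbb ER$. Hence

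$$
H(\Gamma)\le\mathbb ER+\ln\big(2AM^{(D+\delta)/2}\big).
$$

Since $\|Vx\|\le\sqrt M\|x\|_N$, we have $\|V(s-c)\|\le(1+A)R$. The chain rule and Eq. (A4) give

$$
I(s^0;o)\le H(\Gamma)+\mathbb E\,\mathrm{KL}(P_{Vs}\|P_{Vc})\le H(\Gamma)+C\,\mathbb ER^2.\qquad∎
$$

Apply the lemma to layer $t=\lfloor2\ln N\rfloor$, with $M=N$ and

$$
R=1+\Big\lfloor(1+\sqrt D)\max_{1\le\ell<t}R_\ell\Big\rfloor.
$$

Equation (A2) verifies the hypotheses, and Eq. (A3) gives $\mathbb ER^2=O(\ln t)$. By data processing, for every $L\ge2\ln N$,

$$
\mathcal C(N,L)\le\frac{D+\delta}2\ln N+O(\ln\ln N).\tag{E1}
$$

This suffices when $L\le N^q$ for a fixed $q$. It remains to treat $L>N^q$, and we may choose $q$ as large as we wish in terms of $\kappa$ and $\delta$.

### Step 2: a layer that loses almost nothing

The information $I(s^0;s^\ell)$ is nonincreasing in $\ell$ and at most $N\ln2$. There is therefore an $\ell\in[L/2,L-1]$ at which it drops by at most $2N/L$. Write $X=s^\ell$ and $Y=s^{\ell+1}$. Let $\pi_x$ and $\pi'_y$ be the posterior distributions of $s^0$ given $X=x$ and given $Y=y$. The drop equals $\mathbb E\,\mathrm{KL}(\pi_X\|\pi'_Y)$. Pinsker's inequality bounds the total variation distance:

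$$
\mathbb E\,\mathrm{TV}(\pi_X,\pi'_Y)\le\sqrt{N/L}.\tag{E2}
$$

With $A$ from Lemma 1, set

$$
A_1=1+A\sqrt D,\qquad\lambda=\frac{\kappa^2\ln L}{8A_1^2},\qquad\epsilon=\sqrt{D\lambda/N}.
$$

Take the cover of Lemma 1 for $\epsilon$-orbits through the $\lceil2\ln N\rceil$ layers ending at $\ell$. Label a state $x$ by the first center $c$ with $\|W^{\ell+1}(x-c)\|\le A_1\sqrt\lambda$, or by $*$ if there is none. Let $\Gamma$ be the label of $X$.

By Eq. (A2), $\Gamma\ne*$ whenever $R_j^2\le\lambda$ throughout this window. Equation (A3) and Lemma 1 therefore give

$$
\Pr(\Gamma=*)\le Ce^{-\lambda/4}\ln N,\qquad H(\Gamma)\le\frac{D+\delta}2\ln\frac N{\ln L}+C.\tag{E3}
$$

### Step 3: states with the same label carry the same information

Suppose that $x$ and $x'$ have the same label, other than $*$. By Eq. (A4), the divergence between their transition distributions is at most $\frac14\ln L$. The Bretagnolle–Huber inequality [15], $\sum\min(P,P')\ge\frac12e^{-\mathrm{KL}(P\|P')}$, shows that these distributions share mass at least $\frac12L^{-1/4}$. Summing the triangle inequality over this common mass gives

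$$
\tfrac12L^{-1/4}\,\mathrm{TV}(\pi_x,\pi_{x'})\le\mathbb E[\mathrm{TV}(\pi_X,\pi'_Y)\mid X=x]+\mathbb E[\mathrm{TV}(\pi_X,\pi'_Y)\mid X=x'].
$$

Let $X'$ be a conditionally independent copy of $X$ given $\Gamma$, and let $\pi_\Gamma$ be the posterior of $s^0$ given $\Gamma$. By convexity and Eqs. (E2) and (E3),

$$
\mathbb E\,\mathrm{TV}(\pi_X,\pi_\Gamma)\le\mathbb E\,\mathrm{TV}(\pi_X,\pi_{X'})\le4\sqrt N\,L^{-1/4}+\Pr(\Gamma=*)\le\frac1N,
$$

provided $q$ is large enough.

For distributions on $2^N$ points, maximal coupling and Fano's inequality give $|H(\pi)-H(\pi')|\le[1+N\,\mathrm{TV}(\pi,\pi')]\ln2$. Since $\Gamma$ is a function of $X$,

$$
I(s^0;X\mid\Gamma)=\mathbb E[H(\pi_\Gamma)-H(\pi_X)]\le2\ln2.
$$

Thus $I(s^0;s^L)\le H(\Gamma)+2\ln2$. As $\delta$ is arbitrary, Eqs. (E1) and (E3) prove Eq. (8). ∎

## Appendix F: Error correction with coarse-tuned synapses

Storing digits in a Cantor set is a familiar device in noiseless analog computation [16]. Braverman, Rojas and Schneider [17] related noise of size $\epsilon$ to a memory of order $\ln(1/\epsilon)$, with a construction whose derivative bounds grow as $\epsilon$ decreases. Here the gain of every layer must remain bounded.

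### Step 1: registers and blocks

Divide a layer into $k$ groups of sizes $\lfloor\alpha_jN\rfloor$, and call the group means *registers*. There are $k-1$ storage registers $x_j$ and one scratch register $y$. Leftover neurons receive no structured weight in the next layer. We treat two cases together.

- **Case I:** $2\le k<D$, and $\alpha_j=1/k$.
- **Case II:** $k=2$ and $D>1$. The fractions are $\alpha$ and $1-\alpha$, where $0<\alpha<1/2$ and $(1-\alpha)D>1$. The larger group holds $y$ unless stated otherwise.

For each group choose $0<u_j<\sqrt{\alpha_j}$, and put $f_j(z)=\phi(u_jz)$. We can arrange $f_j'(0)>1$ for every group in Case I and for the larger group in Case II. Call these groups *expanding*.

Fix $u_0=\frac12\min_j\sqrt{\alpha_j}$, a finite set $\Theta$ of thresholds, and an integer $t$. A *block* consists of $t+1$ layers:

1. The first has $G=k|\Theta|$ groups of size $\lfloor N/G\rfloor$. There is one group for each input register $z$ and each $\theta\in\Theta$, and its mean response is $\phi(u_0z-\theta)$.
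2. In the second, group $j$ receives $u_j$ times an affine combination $\Psi_j$ of these $G$ means. The constant term is supplied by the threshold.
3. In each of the remaining $t-1$ layers, group $j$ receives $u_j$ times its own preceding mean.

Equation (2) holds for large $N$ if the squares of the nonconstant coefficients of each $\Psi_j$ sum to at most $1/(2G)$. Without fluctuations, the block outputs $f_j^{\circ t}(\Psi_j)$.

Let $\epsilon=\sqrt{A\ln(NL)/N}$, where the constant $A$ will be chosen last. Note that $\epsilon\to0$. We work on the event that every group mean lies within $\epsilon$ of its conditional expectation. On this event, each block makes an error $O(\epsilon)$ in each register.

### Step 2: available operations

**Lemma 3.** Fix an integer $K\ge3$ and an odd integer $B\ge3$. There are $\rho\in(0,1)$, a smooth map $g$ with $g(0)=0$, and disjoint closed intervals $I_1,\dots,I_B\subset[-\rho,\rho]$ with $0\in I_1$, such that

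$$
g(I_i)\supset[-\rho,\rho],\qquad B+1\le g'\le B+2\quad\text{on each }I_i.\tag{F1}
$$

There are also $\Theta$, $t$ and $b=2^{-r}$, with $r$ a nonnegative integer and $r=0$ in Case I, for which blocks without fluctuations perform the following operations.

- **Iterate.** Every $x_j$ becomes $bx_j+O(|x_j|^K)$. The scratch register becomes $g(y)$ or, if desired, $g(x_l)$ for a chosen $l$.
- **Correct.** The storage registers change in the same way, except that $x_l$ receives an additional term $-cy\,[1+O(|x_l|+|y|)]$, for any sufficiently small $c>0$.
- **Double.** Every $x_j$ becomes $2x_j+O(|x_j|^K)$.

The scratch output of the last two operations is not used.

*Proof.* The span of the functions $\phi(u_0z-\theta)$ is dense in $C^K[-1,1]$. Indeed, its closure contains their $\theta$-derivatives at zero, and hence every polynomial times $e^{-u_0^2z^2/(2\kappa^2)}$. In particular, a finite $\Theta$ suffices to match every Taylor polynomial of degree below $K$ at zero, with coefficients that depend linearly on the polynomial.

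Consider an expanding group, with map $f$ and slope $\lambda=f'(0)>1$. The Poincaré–Koenigs theorem [18] gives an entire function $Q$, real on the real axis, with $Q(0)=0$, $Q'(0)=1$ and $Q(\lambda z)=f(Q(z))$. Therefore, locally uniformly as $t\to\infty$,

$$
Q_t(z)\equiv f^{\circ t}(\lambda^{-t}z)=Q\big(\lambda^tQ^{-1}(\lambda^{-t}z)\big)\longrightarrow Q(z).
$$

Choosing $\Psi=\lambda^{-t}\psi$ makes the block compute $Q_t\circ\psi$. If the coefficients of $\psi$ stay bounded, the weight constraint holds with room to spare for large $t$.

To construct $g$, take $\rho$ so small that $Q^{-1}$ is analytic on $[-3\rho,3\rho]$. Divide $[-\rho,\rho]$ into $B$ equal intervals with centers $c_i$, one of which is zero. Let $I_i$ have center $c_i$ and half-length $\rho/(B+\frac12)$. Choose a smooth $S:[-1,1]\to[-3\rho,3\rho]$ that equals $(B+\frac32)(z-c_i)$ on $I_i$. Enlarging $\Theta$, approximate $Q^{-1}\circ S$ in $C^1$ by a combination $\psi$ with $\psi(0)=0$. For a close approximation and all large $t$, the map $g=Q_t\circ\psi$ satisfies Eq. (F1).

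To multiply a storage register in an expanding group by $b'\in\{1,2\}$, let $\psi$ match the Taylor polynomial of $Q_t^{-1}(b'x)$ through degree $K-1$. These polynomials converge as $t\to\infty$, so the coefficients stay bounded. This gives the storage maps in Case I. It also gives doubling in Case II, for which the storage register is assigned to the larger group. Now fix $t$.

For the smaller group in Case II, let $\Psi$ match the Taylor polynomial of $(f^{\circ t})^{-1}(bx)$. Its coefficients tend to zero with $b$, so a sufficiently small $b=2^{-r}$ is admissible.

Finally, choose a combination $\chi$ with $\chi(0)=0$ and $\chi'(0)=1$. Adding $-c\,f_l'(0)^{-t}\chi(y)$ to $\Psi_l$ gives the correction, by the mean value theorem. ∎

### Step 3: the code

Let $n$ be the largest integer with $n^4[(B+2)/b]^n\le1/\epsilon$, and set

$$
n_0=\lceil2n/K\rceil,\qquad a=(B+1)^{-n_0},\qquad\tau=n^{-2}(B+2)^{-n}.
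$$

Then $n\to\infty$ and $\tau=o(a)$. Since $(B+1)^2>B+2$,

$$
n\,(a^K+\epsilon b^{-n})=o(\tau).\tag{F2}
$$

Let $h_i:[-\rho,\rho]\to I_i$ be the inverse branches of $g$. Consider the $B^{n-n_0}$ points

$$
z=h_1^{\circ n_0}\circ h_{i_1}\circ\cdots\circ h_{i_{n-n_0}}(0).
$$

They satisfy $|z|\le a$ and $g^{\circ n}(z)=0$. The intervals $I_i$ are separated by fixed gaps, so distinct points are at least a constant times $(B+2)^{-n}$ apart. This exceeds $2\tau$ for large $n$.

The slopes $\sigma_z=(g^{\circ n})'(z)$ lie between $(B+1)^n$ and $(B+2)^n$. By the pigeonhole principle, some interval $[0.9\sigma,\sigma]$ contains the slopes of at least $B^{n-n_0}/(Cn)$ of these points. These points are the codewords. A message assigns one codeword to each storage register, and an input pattern realizes it to within $O(1/N)=o(\tau)$.

### Step 4: one correction cycle

Suppose that every storage register is within $\tau$ of its codeword. To refresh $x_l$, whose codeword is $z$:

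1. Iterate $n$ times, first setting $y=g(x_l)$ and then applying $g$ to $y$.
2. Correct with $c=b^{n+1}/\sigma$.
3. Double $r(n+1)$ times.

Put $e_0=x_l-z$. For $i\ge1$, let $e_i$ be the difference between the scratch register after $i$ iterations and $g^{\circ i}(z)$. Taylor's theorem gives

$$
e_{i+1}=g'(g^{\circ i}(z))\,[1+O(|e_i|)]\,e_i+O(\epsilon).
$$

Since $\epsilon=o(\tau)$, induction yields $|e_i|\le2(B+2)^i\tau\le2/n^2$. The product of the bracketed factors is therefore $1+O(1/n)$. The error injected at iteration $i$ is amplified by at most $2\sigma_z(B+1)^{-i}$. Summing these contributions,

$$
y=e_n=\sigma_z\big[(1+O(1/n))\,e_0+O(\epsilon)\big].\tag{F3}
$$

Next, divide each storage register by its accumulated nominal gain. This gain stays in $[b^{n+1},1]$ and returns to one at the end of the cycle. As long as the rescaled value is $O(a)$, each block changes it by $O(a^K+\epsilon b^{-n})$, apart from the intended correction. By Eq. (F2), these changes total $o(\tau)$ over the $O(n)$ blocks of a cycle. By Eq. (F3), the rescaled correction is $O(\tau)$. The rescaled value thus remains $O(a)$ throughout.

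At the end of the cycle,

$$
x_l-z=\Big[1-(1+o(1))\frac{\sigma_z}\sigma\Big]e_0+o(\tau),
$$

whose magnitude is at most $\tau/2$. Every other storage register has moved by $o(\tau)$. Refreshing the $k-1$ registers in turn therefore keeps all of them within $\tau$ of their codewords at the end of every cycle.

### Step 5: reliability and rate

Continue to the end of the cycle that contains layer $L$. This requires $L+O(\ln N)$ layers, and there are at most $N^k$ messages. By Hoeffding's inequality, a given group mean deviates by more than $\epsilon$ with probability at most $2(NL)^{-c_1A}$, where $c_1>0$ does not depend on $A$. For large $A$, a union bound shows that all messages are recovered with probability at least $1-1/N$.

The readout simulates the layers beyond $L$. By averaging, some fixed realization of their synapses achieves the same success probability.

The logarithm of the number of messages is

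$$
(k-1)\Big(1-\frac2K\Big)\frac{\ln B}{\ln[(B+2)/b]}\,(1+o(1))\ln\frac1\epsilon,
$$

or larger, and $\ln(1/\epsilon)\sim\frac12\ln(N/\ln L)$. Fano's inequality gives the same asymptotic lower bound on $\mathcal C$.

Case II gives a positive prefactor for every $D>1$. For $D>2$, use Case I with $k=\lceil D\rceil-1$ and $b=1$. Letting $K$ and $B$ grow sufficiently slowly gives $D_*\ge\lceil D\rceil-2$. This completes the proof of Theorem 2. ∎

## Appendix G: Recurrent networks with frozen noise

Let $F(x)=\phi(Wx-\theta)$, $m^t=F(s^{t-1})$ and $\eta^t=s^t-m^t$. Equation (A2) still holds, but Eq. (A3) must be replaced.

**Lemma 4.** If $0<\beta\le1/2$ and $T\le N^{1-\beta}$, every fixed matrix $V$ with $N$ columns satisfies

$$
\mathbb E\max_{1\le t\le T}\|V\eta^t\|^2\le C\|V\|_F^2\,N^{1-\beta/3}.
$$

### Step 1: representing the noise

We use Gaussian conditioning, as in Ref. [19]. Let $q=\lceil N^{1-\beta}\rceil$. Choose orthonormal vectors $e_1,\dots,e_q$ successively so that $s^{t-1}\in\operatorname{span}(e_1,\dots,e_t)$, adding a direction by a fixed rule when no new one is needed.

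The vector $e_t$ is determined by $s^0$ and $\Xi e_1,\dots,\Xi e_{t-1}$. By rotational invariance, $\Xi e_t$ is independent of these and has distribution $\mathcal N(0,\kappa^2\mathbf I/N)$. Hence

$$
\Xi s^{t-1}=\kappa Za_t,
$$

where $Z$ is an $N\times q$ matrix of independent standard Gaussians and $a_t$ is a unit vector. Because $a_t$ depends on $Z$, we need an estimate that is uniform in it.

### Step 2: a uniform estimate

Let $\Pi$ project onto the top $q$ right singular vectors of $W$. Since $\|W\|_F\le1$, every pattern $s$ satisfies

$$
\|W(\mathbf I-\Pi)s\|_N^2\le1/q.\tag{G1}
$$

For $h$ in the range of $W\Pi$, a unit vector $a\in\mathbb R^q$, and a scalar $u$, define

$$
U(h,a,u)=\operatorname{sign}(h-\theta+u\mathbf 1+\kappa Za)-\phi(h-\theta+u\mathbf 1).
$$

For fixed arguments, its coordinates are independent and centered. For fixed $Z$, the sign vector takes at most $N^{Cq}$ values, since it is determined by $N$ hyperplanes in a space of dimension at most $2q+1$.

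Fix a unit vector $v$. Symmetrization [20] bounds $\mathbb E\sup(v\cdot U)^2$ by four times the expected maximal square of $\sum_i\varepsilon_iv_i\operatorname{sign}(\cdots)_i$, where the $\varepsilon_i$ are independent random signs. Given $Z$, this is a maximum over $N^{Cq}$ sub-Gaussian variables of variance proxy one. Therefore

$$
\mathbb E\sup_{h,a,u}(v\cdot U)^2\le Cq\ln N.\tag{G2}
$$

The singular value decomposition of $V$ then gives $\mathbb E\sup\|VU\|^2\le C\|V\|_F^2\,q\ln N$.

### Step 3: removing the projection

Put $\tau=q^{-1/3}$. Apply Eq. (G2) with $v=\mathbf 1/\sqrt N$ and $u=\pm\tau$. Uniformly in $h$ and $a$, the fraction of coordinates with $|(h-\theta+\kappa Za)_i|<\tau$ is at most $\sqrt D\,\tau+\zeta$, where $\mathbb E\zeta\le C\sqrt{q\ln N/N}$.

By Eq. (G1), replacing $W$ by $W\Pi$ changes at most a fraction $1/(q\tau^2)$ of the fields by $\tau$ or more. It therefore changes at most a fraction $Cq^{-1/3}+\zeta$ of the signs. It changes the mean response by at most $\sqrt{D/q}$ in $\|\cdot\|_N$. Consequently, for all $t\le T$ simultaneously,

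$$
\|\eta^t-U(W\Pi s^{t-1},a_t,0)\|_N^2\le C(q^{-1/3}+\zeta).
$$

Combining this with Step 2,

$$
\mathbb E\max_t\|V\eta^t\|^2\le C\|V\|_F^2\,N\Big(q^{-1/3}+\sqrt{q\ln N/N}\Big).
$$

For $\beta\le1/2$, the last factor is $O(N^{-\beta/3})$. This proves Lemma 4. ∎

### Step 4: proof of Theorem 4

Lemma 4 with $V=W$, together with Eq. (A2), shows that $m^1,\dots,m^T$ is an $\epsilon$-orbit for a random $\epsilon$ with

$$
\mathbb E\epsilon^2\le CN^{-\beta/3}\le C/M.
$$

Now let $V$ be the structured matrix of the decision units. Since $\|V\|_F^2\le M/N$, the lemma also gives $\mathbb E\|V\eta^T\|^2\le CMN^{-\beta/3}\le C$.

For part (a), apply Lemma 2 with $R=1+\lfloor\sqrt M\,\epsilon+\|V\eta^T\|\rfloor$, for which $\mathbb ER^2\le C$.

For part (b), let $c=F^{\circ(T-1)}(0)$. Since $F$ is a contraction,

$$
\|m^T-c\|_N\le D^{(T-1)/2}+\frac{\epsilon}{1-\sqrt D}.
$$

The claim follows from $I(s^0;o)\le\mathbb E\|V(s^T-c)\|^2/(2\kappa^2)$.

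For part (c), necessity follows from part (a) and Eq. (6). For sufficiency, use the naïve weights of Appendix B. Assign $\lfloor M/d\rfloor$ decision units to each group, with the same structured weights as that group. Their mean output is one further step of the recursion in Appendix B. Every error term has second moment $O(1/M)$, by Lemma 4 for the recurrent steps and by independence for the last step. Equation (B1), with $L=T+1$, gives a mean squared error $O(T^4/M)=M^{-1+o(1)}$. ∎
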